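\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vmax}{v_{\rm max}}
\newcommand{\Dst}{D_{\rm st}}
\newcommand{\Dsf}{D_{\rm sf}}
\newcommand{\Tc}{T_{\rm c}}
\newcommand{\kd}[1]{k_{{\rm d},#1}}
\newcommand{\ks}[1]{k_{{\rm s},#1}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\bv}{\bar{v}}
\newcommand{\bk}{\bar{\kappa}}

\title{\LARGE \bf
On the Longest Safe Time to Conflict in Lag-Free \\
Connected Cruise Control: Design and Lower Bounds
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Connected automated vehicles can respond to the acceleration of the vehicle ahead, which helps them keep a safe time to conflict.
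The safety charts of Molnar, Orosz and Ames certify this for times to conflict up to the time headway $T$ of the range policy.
In this paper, we determine how much further one can go in a chain of vehicles that starts from uniform flow and has no lag, delay or input limits.
We give explicit gains with which acceleration feedback on only the first $m$ followers secures the time to conflict ${(m+1)(T+\Delta/\bv)}$ along a chain of any length, without amplifying speed fluctuations.
Here $\Delta$ is the standstill margin and $\bv$ is the leader's top speed.
This value is optimal if the leader's braking is unrestricted, or if ${\Delta=0}$ and its concave braking envelope has infinite slope at standstill: unless more than $m$ followers use acceleration feedback, no safety filter that only adds braking can exceed it with finite $L_2$ amplification in a chain of more than $m$ followers.
The exact limit is also found for any prescribed acceleration gains in $[0,1)$.
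For other margins and concave envelopes, we prove a trade-off between control gains and amplification beyond the limit, and show that its order is attained for one follower without acceleration feedback.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Vehicle-to-vehicle (V2V) communication gives connected automated vehicles (CAVs) access to signals that range sensors measure poorly, most notably the acceleration of other vehicles.
{\em Connected cruise control (CCC)}~\cite{Ge2014} feeds this signal back, and the benefit for string stability is well quantified.
For example, it reduces the time headway needed by vehicles with actuation lag~\cite{Darbha2019}.

The benefit for safety has been studied with control barrier functions (CBFs)~\cite{Ames2017} and {\em safety charts}~\cite{He2018}.
The closest work to ours is that of Molnar, Orosz and Ames~\cite{Molnar2023}, who offer two ways to keep a safe time to conflict $\Tc$.
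One is a chart of safe gains, which improves with acceleration feedback but assumes that $\Tc$ does not exceed the time headway $T$ of the range policy.
The other is a safety filter, which applies to any gains and any $\Tc$.
Charts for the time headway criterion were later extended to response lag~\cite{Chen2024}.
Filters have been applied in mixed traffic~\cite{Zhao2023}, and their effect on the stability of linear systems has been analyzed~\cite{Mestres2026}.
Collision avoidance in vehicle chains has also been established by external positivity~\cite{Lunze2019, Liu2023} and by invariant sets of time headway type~\cite{Theodosis2026}.
In~\cite{Barkai2026}, it is inherited from a modified first follower.
An invariant set of time-to-conflict type is used in~\cite{Karafyllis2020}, for leaders whose deceleration is at most proportional to their speed.
These works give sufficient conditions for safety.
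To our knowledge, the longest time to conflict that CCC can guarantee has not been determined.

In this paper, we study this limit for chains of vehicles that use the controller of~\cite{Molnar2023} and start from uniform flow.
We make three contributions.
First, for any acceleration gains in $[0,1)$, we construct the remaining gains so that the chain is safe up to an explicit time to conflict $\Tc^*$.
With the best acceleration gains, each vehicle that uses acceleration feedback adds at least one time headway to $\Tc^*$, for every pair in the chain.
Second, we prove that exceeding $\Tc^*$ has a cost in control gains or in amplification, for every filter that only adds braking.
The cost is infinite if the leader can stop abruptly relative to the standstill margin, in the sense defined below, and then $\Tc^*$ is the exact limit.
Third, when the cost is finite, we attain its order for one follower without acceleration feedback.
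We do so by tuning and, in the absence of a speed limit, by the filter of~\cite{Molnar2023}.

\section{CONNECTED CRUISE CONTROL}
\label{sec:CCC}

Consider a lead vehicle with index $0$, followed by CAVs with indices ${n=1,\ldots,N}$.
Vehicle $n$ has speed $v_n$, acceleration ${a_n=\dot{v}_n}$ and distance $D_n$ to its predecessor, where:
\begin{equation}
    \dot{D}_n = v_{n-1}-v_n, \qquad \dot{v}_n = u_n.
\label{eq:system}
\end{equation}
Resistance is neglected, as in the numerical examples of~\cite{Molnar2023}.
The desired input is given by the CCC law~\cite{Ge2014, Molnar2023}:
\begin{multline}
    \kd{n} = A_n \big( V(D_n)-v_n \big) \\
    + B_n \big( W(v_{n-1})-v_n \big) + C_n a_{n-1},
\label{eq:CCC}
\end{multline}
with gains ${A_n,B_n \geq 0}$ and ${C_n \in [0,1)}$, and policies:
\begin{align}
\begin{split}
    V(D) & = \min\{(D-\Dst)/T,\vmax\}, \\
    W(v) & = \min\{v,\vmax\}.
\end{split}
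\label{eq:VW}
\end{align}
Here ${T>0}$ is the time headway (written as $1/\kappa$ in~\cite{Molnar2023}), $\Dst$ is the standstill distance, and ${\vmax \leq \infty}$ is the speed limit.
Given a safe distance ${\Dsf \leq \Dst}$, we call ${\Delta=\Dst-\Dsf}$ the {\em standstill margin}.

The leader is described by a finite top speed ${\bv \in (0,\vmax]}$ and a {\em braking envelope} $\gamma$.
Throughout the paper, $\gamma$ is either a concave class-$\mathcal{K}$ function, such as ${\gamma(v)=\sqrt{20v}}$ in~\cite{Molnar2023}, or ${\gamma \equiv \infty}$, which stands for unrestricted braking.

\begin{definition}
An {\em admissible scenario} starts from uniform flow at some speed ${v^* \in [0,\bv]}$, that is, ${v_n(0)=v^*}$ for ${n \geq 0}$ and ${D_n(0)=\Dst+Tv^*}$ for ${n \geq 1}$.
The leader's speed is locally Lipschitz, stays in $[0,\bv]$, and satisfies ${a_0 \geq -\gamma(v_0)}$ almost everywhere.
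\end{definition}

We write ${\tv_n=v_n-v^*}$ and ${\tD_n=D_n-D_n(0)}$, and we use $\|\cdot\|_p$ for the $L_p$ norm in time.
By a controller we mean any rule that gives the followers locally absolutely continuous speeds on $[0,\infty)$ in each admissible scenario.

\begin{definition} \label{def:safe}
The chain is {\em safe} with time to conflict ${\Tc>0}$ if, in every admissible scenario, ${D_n \geq \Dsf}$ and:
\begin{equation}
    h_n = (D_n-\Dsf)/\Tc + v_{n-1}-v_n \geq 0
\label{eq:h}
\end{equation}
hold for all $n$ and ${t \geq 0}$.
Its {\em amplification} $\Gamma$ is the least ${\Gamma \geq 1}$ such that ${\|\tv_n\|_2 \leq \Gamma \|\tv_0\|_2}$ for all $n$ and all admissible scenarios with ${\tv_0 \in L_2}$.
If there is no such number, ${\Gamma=\infty}$.
\end{definition}

The two safety measures are those of~\cite{Molnar2023}, while $L_2$ string stability from each vehicle to the next~\cite{Ploeg2014} implies ${\Gamma=1}$.
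Note that Definition~\ref{def:safe} asks for less than forward invariance of the whole safe set.
Our lower bounds therefore cover controllers that achieve invariance, whereas our designs are certified only for motions that start from uniform flow.

Finally, we measure how abruptly the leader can stop, relative to the margin, by the rate:
\begin{equation}
    \omega = \frac{\gamma(\Delta/T)}{\Delta/T} \in (0,\infty],
\label{eq:omega}
\end{equation}
understood as a limit if ${\Delta=0}$.
Thus ${\omega=\infty}$ if braking is unrestricted, or if ${\Delta=0}$ and $\gamma$ has infinite slope at zero.
For ${\gamma(v)=\sqrt{20v}}$, we have ${\omega=\sqrt{20T/\Delta}}$.
When $\omega$ is finite, the concavity and monotonicity of $\gamma$ give:
\begin{align}
    \gamma(v) & \geq \omega v, && \forall v \in [0,\Delta/T],
\label{eq:gammalow} \\
    \gamma(v) & \leq \omega (v+\Delta/T), && \forall v \geq 0.
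\label{eq:gammaup}
\end{align}

\section{SAFETY FILTERS AND POSITIVE SYSTEMS}
\label{sec:tools}

The CBF-based filter of~\cite{Molnar2023} for the time to conflict reads:
\begin{align}
\begin{split}
    u_n & = \min\{\kd{n},\ks{n}\}, \\
    \ks{n} & = (v_{n-1}-v_n)/\Tc + \alpha_{\rm e}(h_n) + a_{n-1},
\end{split}
\label{eq:filter}
\end{align}
with an extended class-$\mathcal{K}_\infty$ function $\alpha_{\rm e}$.
It enforces ${\dot{h}_n \geq -\alpha_{\rm e}(h_n)}$.
Our lower bounds use only the fact that it never increases the input.

\begin{definition}
Vehicle $n$ is {\em filtered} if ${u_n \leq \kd{n}}$ almost everywhere in every admissible scenario.
In the special case ${u_n=\kd{n}}$, it is {\em nominal}.
\end{definition}

A filter in this sense may be nonlinear, have memory, and use any signal in the chain, including accelerations.

Our designs rely on external positivity, following~\cite{Lunze2019, Liu2023}.
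A proper, stable rational function $\Psi(s)$ is called {\em positive} if its impulse response, including any Dirac term, is nonnegative.
Nonnegative constants and ${1/(s+\lambda)}$ with ${\lambda>0}$ are positive, and so are sums and products of positive functions.
A positive $\Psi$ maps signals with values in $[0,\bv]$ to signals with values in ${[0,\Psi(0)\bv]}$, and its $L_p$ gain is at most $\Psi(0)$.

Let all vehicles be nominal with ${A_n>0}$, and extend each signal to ${t<0}$ by its initial value.
If the saturations in~\eqref{eq:VW} are omitted, then ${D_n-\Dst=G_n v_{n-1}}$ and ${v_n=H_n v_{n-1}}$, where:
\begin{align}
\begin{split}
    G_n(s) & = \frac{(1-C_n)s+A_n}{s^2+(A_n+B_n)s+A_n/T}, \\
    H_n(s) & = \frac{C_n s^2+B_n s+A_n/T}{s^2+(A_n+B_n)s+A_n/T},
\end{split}
\label{eq:link}
\end{align}
and ${H_n=1-sG_n}$.
Hence ${v_n=\Phi_n v_0}$ and ${D_n-\Dst=E_n v_0}$, with ${\Phi_0=1}$ and:
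\begin{equation}
    \Phi_n = H_n \Phi_{n-1}, \quad
    E_n = G_n \Phi_{n-1} = \frac{\Phi_{n-1}-\Phi_n}{s}.
\label{eq:chain}
\end{equation}

\begin{proposition} \label{prop:positive}
Let all vehicles be nominal with ${A_n>0}$, and let all $\Phi_n$ and $E_n$ be positive.
Then, in every admissible scenario, the linear description above is exact, and:
\begin{equation*}
    v_n \in [0,\bv], \quad D_n-\Dst \in [0,T\bv], \quad \|\tv_n\|_p \leq \|\tv_0\|_p
\end{equation*}
hold for all $n$ and ${p \in [1,\infty]}$.
\end{proposition}

Indeed, the linear solution obeys these bounds because ${\Phi_n(0)=1}$ and ${E_n(0)=T}$.
Since ${\bv \leq \vmax}$, it also solves~\eqref{eq:system}-\eqref{eq:VW}, whose solution is unique.

\section{LONGEST SAFE TIME TO CONFLICT}
\label{sec:main}

We now state the designs and the lower bounds.
The proofs of the theorems are in the Appendix.

\subsection{Safe Gains Beyond the Time Headway}

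A sudden change of the leader's speed reaches vehicle $n$ scaled by ${c_n=C_1 \cdots C_n}$, where ${c_0=1}$.
The $n$-th pair therefore sees the fraction ${c_{n-1}-c_n}$ of this change as a speed difference.
This motivates the definitions:
\begin{equation}
    \mu = \max_{1 \leq n \leq N} (c_{n-1}-c_n), \qquad
    \Tc^* = \frac{T+\Delta/\bv}{\mu}.
\label{eq:Tstar}
\end{equation}
Let ${\nu=\mu/T}$, and choose ${\lambda>0}$ such that:
\begin{equation}
    \beta_n = \nu(1-c_n) - \lambda(n\mu-1+c_n) \geq 0
\label{eq:beta}
\end{equation}
for all ${n \geq 1}$ with ${c_{n-1}>0}$.
Since ${c_n<1}$, any small enough $\lambda$ qualifies.
For vehicles with ${c_{n-1}>0}$, we set:
\begin{equation}
    A_n = \frac{\mu\lambda}{c_{n-1}}, \qquad
    B_n = \frac{\nu+(1-n\mu)\lambda}{c_{n-1}},
\label{eq:gains1}
\end{equation}
and for vehicles with ${c_{n-1}=0}$:
\begin{equation}
    A_n = (1-C_n)\lambda, \qquad
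    B_n = (1-C_n)/T + C_n\lambda.
\label{eq:gains2}
\end{equation}

\begin{theorem} \label{theo:design}
For any ${C_1,\ldots,C_N \in [0,1)}$, the gains~\eqref{eq:gains1}-\eqref{eq:gains2} satisfy ${A_n>0}$ and ${B_n \geq 0}$.
With these gains, the chain of nominal vehicles is safe for all ${\Tc \leq \Tc^*}$ and all $\gamma$.
Moreover, the bounds of Proposition~\ref{prop:positive} hold, so ${\Gamma=1}$.
\end{theorem}

Note that ${\Tc^* \geq T}$, whereas the chart in~\cite[Thm.~4]{Molnar2023} requires ${\Tc \leq T}$.
The gains also do not depend on how hard the leader brakes.

\subsection{Lower Bound for Tuning and Filtering}

Next, we consider ${\Tc>\Tc^*}$.
A filter can still keep the chain safe, by braking harder than the desired controller during a brief dip of the leader's speed.
However, it cannot restore the lost speed when the leader recovers.
The follower has to regain it at the rate set by its feedback gains, so a short disturbance turns into a long one.
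The following result quantifies this effect.

\begin{theorem} \label{theo:lower}
Let the chain be safe with time to conflict $\Tc$.
Fix ${n \in \{1,\ldots,N\}}$ and suppose that either:
\begin{itemize}
\item[(i)]
vehicles ${1,\ldots,n}$ are filtered, in which case we let ${\eta=c_{n-1}-c_n}$ and ${K=2/T+3\sum_{i=1}^n (A_i+B_i)}$; or
\item[(ii)]
vehicle $n$ is filtered with ${C_n=0}$, in which case we let ${\eta=1/n}$ and ${K=2/T+3(A_n+B_n)}$.
\end{itemize}
The other vehicles may use any controller.
If:
\begin{equation}
    \sigma = \eta - \frac{T+\Delta/\bv}{\Tc} > 0,
\label{eq:sigma}
\end{equation}
then:
\begin{equation}
    K \, \Gamma^2 \geq \frac{\sigma^3 \omega}{604}.
\label{eq:tradeoff}
\end{equation}
If, in case (i), vehicles ${1,\ldots,n}$ are nominal, then~\eqref{eq:sigma} also implies ${K \geq \sigma^2\omega/101}$.
\end{theorem}

If ${\Tc>\Tc^*}$, then~\eqref{eq:sigma} holds in case (i) for any $n$ that attains the maximum in~\eqref{eq:Tstar}.
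As $K$ is finite, Theorems~\ref{theo:design} and~\ref{theo:lower} give an exact chart for the acceleration gains.

\begin{corollary} \label{cor:exact}
Let ${\omega=\infty}$ and fix ${C_1,\ldots,C_N \in [0,1)}$.
The following are equivalent:
\begin{itemize}
\item ${\Tc \leq \Tc^*}$;
\item some gains $A_n$, $B_n$ make the nominal chain safe;
\item some gains $A_n$, $B_n$ and some filters make the chain safe with ${\Gamma<\infty}$.
\end{itemize}
\end{corollary}

In this setting, the least amplification of a safe chain jumps from $1$ to $\infty$ as $\Tc$ passes $\Tc^*$.
No choice of $\alpha_{\rm e}$ in~\eqref{eq:filter}, and no other filter, moves this threshold.

We can now ask how many vehicles need acceleration feedback.

\begin{corollary} \label{cor:count}
Let ${0 \leq m < N}$ and ${\lambda>0}$.
Choose:
\begin{equation}
    C_n = \frac{m+1-n}{m+2-n} \ \text{ for } n \leq m, \quad
    C_n = 0 \ \text{ for } n > m,
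\label{eq:Copt}
\end{equation}
and use~\eqref{eq:gains2} for all $n$.
Then the nominal chain is safe with ${\Gamma=1}$, for any $\gamma$, whenever:
\begin{equation}
    \Tc \leq (m+1)(T+\Delta/\bv).
\label{eq:count}
\end{equation}
Conversely, let ${\omega=\infty}$, let at most $m$ followers use arbitrary controllers, and let the others be filtered with ${C_n=0}$.
Then safety with ${\Gamma<\infty}$ implies~\eqref{eq:count}.
\end{corollary}

\begin{proof}
The choice~\eqref{eq:Copt} gives ${\mu=1/(m+1)}$ and ${c_n=1-n\mu}$ for ${n \leq m+1}$.
Thus~\eqref{eq:beta} holds for every ${\lambda>0}$, the gains~\eqref{eq:gains1} coincide with~\eqref{eq:gains2}, and Theorem~\ref{theo:design} applies.
For the converse, some vehicle ${n \leq m+1}$ is filtered with ${C_n=0}$.
If~\eqref{eq:count} fails, case (ii) of Theorem~\ref{theo:lower} gives ${\Gamma=\infty}$.
\end{proof}

This design has a simple interpretation.
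The first ${m+1}$ distances remain equal, since ${E_n=\mu/(s+\nu)}$ for each of them; cf.~\eqref{eq:Epos}.
Vehicle ${m+1}$ therefore moves as if it followed the leader directly with time headway ${(m+1)T}$.
Its motion is smooth enough for any number of vehicles behind it to keep the same time to conflict without acceleration feedback.

Table~\ref{tab:gains} evaluates the design for the parameters of~\cite{Molnar2023}, where ${\Tc=1.67\,{\rm s}}$ was considered.
With acceleration feedback on two vehicles, the guarantee becomes ${5.8\,{\rm s}}$.
All other vehicles use the gains labeled as point P in~\cite{Molnar2023}, and no vehicle needs larger $A_n$ or $B_n$ than those.

\begin{table}
\caption{Gains $(A_n,B_n,C_n)$ of Corollary~\ref{cor:count} for ${1/T=0.6}$~1/s, ${\Delta=4}$~m, ${\bv=15}$~m/s and ${\lambda=0.4}$~1/s}
\begin{center}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|c|c|c|c}
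$m$ & $\Tc^*$ & ${n=1}$ & ${n=2}$ & ${n \geq 3}$ \\
\hline
0 & 1.93 s & (0.4, 0.6, 0) & (0.4, 0.6, 0) & (0.4, 0.6, 0) \\
1 & 3.87 s & (0.2, 0.5, 1/2) & (0.4, 0.6, 0) & (0.4, 0.6, 0) \\
2 & 5.80 s & (2/15, 7/15, 2/3) & (0.2, 0.5, 1/2) & (0.4, 0.6, 0)
\end{tabular}
\end{center}
\label{tab:gains}
\end{table}

\subsection{Sharpness of the Trade-Off}

When $\omega$ is finite, $\Tc^*$ can be exceeded.
The next result shows that the dependence of~\eqref{eq:tradeoff} on $K$, $\Gamma$ and $\omega$ cannot be improved in general.

\begin{theorem} \label{theo:sharp}
Let ${\omega<\infty}$, ${\rho=T/\Tc<1}$, and let all followers have the same gains $(A,B,0)$.
\begin{itemize}
\item[(a)]
If ${A \geq \max\{\omega,1/\Tc\}}$ and ${B=1/\Tc+(1/\rho-1)A}$, then the nominal chain is safe with ${\Gamma=1}$, for any $N$.
\item[(b)]
Let ${N=1}$, ${\Delta>0}$, ${\vmax=\infty}$ and ${A \geq B=1/T}$.
For all sufficiently large $\alpha$, the filter~\eqref{eq:filter} with ${\alpha_{\rm e}(h)=\alpha h}$ makes the chain safe with:
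\begin{equation}
    \Gamma \leq \frac{1}{\rho} \bigg( 1+\sqrt{1+\frac{\omega}{2\rho A}} \bigg).
\label{eq:Gammaup}
\end{equation}
\end{itemize}
\end{theorem}

To compare with Theorem~\ref{theo:lower}, let ${N=1}$, ${\Tc>\Tc^*}$ and ${\omega \geq 1/T}$.
Part (a) with ${A=\omega}$ gives ${\Gamma=1}$ and ${K \leq 8\omega/\rho}$.
Part (b) gives ${3A \leq K \leq 8A}$ and ${K\Gamma^2 \leq 40\omega/\rho^3}$ for every ${A \in [1/T,\omega]}$.
Both match~\eqref{eq:tradeoff} up to a factor that depends only on $\sigma$ and $\rho$.

For example, fix ${\gamma(v)=\sqrt{20v}}$ and ${\Tc>T}$, and consider one follower with ${C_1=0}$ as ${\Delta \to 0}$.
Safety by tuning requires gains of order $\Delta^{-1/2}$, while safety by filtering at fixed gains causes amplification of order at least $\Delta^{-1/4}$.
Theorem~\ref{theo:sharp} attains both orders.
This gives a quantitative form, for ${\Tc>T}$, to the remark in~\cite{Molnar2023} that safety without acceleration feedback calls for large gains.
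Note that the constants in Theorem~\ref{theo:lower} are not optimized, so the bound is informative only for large $\omega T$.
With this envelope and the parameters of Table~\ref{tab:gains}, we have ${\omega \approx 2.9\,{\rm s}^{-1}}$, and the bound excludes no design.

\section*{CONCLUSION}

In this paper, we studied the longest time to conflict that lag-free CCC can guarantee from uniform flow.
Acceleration feedback on the first $m$ followers secures ${(m+1)(T+\Delta/\bv)}$ for a chain of any length.
When ${\omega=\infty}$, neither tuning nor filtering the remaining followers can exceed this value with finite amplification.
When $\omega$ is finite, exceeding it is subject to a trade-off between gains and amplification, whose order is attained for one follower.
It remains open how lag, V2V delay and input limits change these results, and what can be achieved if a minimum time headway must be kept as well.

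\section*{APPENDIX}

\begin{proof}[Proof of Theorem~\ref{theo:design}]
We show that $\Phi_n$ and ${(s+\nu)E_n}$ are positive for all $n$.
Then $E_n$ is positive too.

First, consider the vehicles with ${c_{n-1}>0}$.
We have ${A_n>0}$ and ${c_{n-1}B_n=\beta_n+c_n(\nu+\lambda) \geq 0}$.
Define:
\begin{equation*}
    P_n(s) = c_n s^2 + \big( \nu+(1-n\mu)\lambda \big) s + \nu\lambda,
\end{equation*}
so that ${P_0=(s+\nu)(s+\lambda)}$.
Substituting~\eqref{eq:gains1} into~\eqref{eq:link} gives ${H_n=P_n/P_{n-1}}$, hence ${\Phi_n=P_n/P_0}$.
With ${\mu_n=c_{n-1}-c_n \in [0,\mu]}$,~\eqref{eq:chain} yields ${E_n=(\mu_n s+\mu\lambda)/P_0}$.
Therefore:
\begin{equation}
    (s+\nu)E_n = \mu_n + (\mu-\mu_n)\frac{\lambda}{s+\lambda},
\label{eq:Epos}
\end{equation}
which is positive.
Furthermore:
\begin{align}
\begin{split}
    \Phi_n & = c_n + \frac{R_n}{s+\nu}, \\
    R_n & = \beta_n + \big( \nu(1-c_n)-\beta_n \big) \frac{\lambda}{s+\lambda}.
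\end{split}
\label{eq:Phipos}
\end{align}
Since ${1-c_n=\mu_1+\dots+\mu_n \leq n\mu}$,~\eqref{eq:beta} gives ${0 \leq \beta_n \leq \nu(1-c_n)}$.
Thus $R_n$ and $\Phi_n$ are positive.

Second, suppose that $j$ is the first index with ${c_j=0}$.
Then ${(s+\nu)\Phi_j=R_j}$ is positive by~\eqref{eq:Phipos}.
For ${n>j}$, let ${\nu_n=(1-C_n)/T}$.
The gains~\eqref{eq:gains2} are positive, and they turn the denominator in~\eqref{eq:link} into ${(s+\nu_n)(s+\lambda)}$, so:
\begin{equation*}
    G_n = \frac{1-C_n}{s+\nu_n}, \qquad
    H_n = C_n + \frac{(1-C_n)\nu_n}{s+\nu_n}
\end{equation*}
are positive.
By~\eqref{eq:chain} and induction, ${(s+\nu)\Phi_n}$, $\Phi_n$ and ${(s+\nu)E_n}$ are positive for ${n>j}$.

Now Proposition~\ref{prop:positive} applies, and ${Y_n=D_n-\Dst \in [0,T\bv]}$.
In particular, ${D_n \geq \Dsf}$.
The positivity of ${(s+\nu)E_n}$ and ${v_0 \geq 0}$ imply ${\dot{Y}_n \geq -\nu Y_n}$.
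Since ${\nu\Tc^*=1+\Delta/(T\bv)}$, for ${\Tc \leq \Tc^*}$ we obtain:
\begin{equation*}
    h_n \geq \frac{\Delta+Y_n}{\Tc^*} - \nu Y_n
    = \frac{\Delta}{\Tc^*} \Big( 1-\frac{Y_n}{T\bv} \Big) \geq 0. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Since ${\eta \leq 1}$,~\eqref{eq:sigma} implies ${\sigma<1}$ and ${\Tc>T}$.
It suffices to prove the bounds with an arbitrary finite ${\omega' \in (0,\omega)}$ in place of $\omega$.

{\em Step 1: the scenario.}
We choose ${v^* \in (0,\bv]}$ and ${r=\sigma v^*/4}$ such that:
\begin{equation}
    \frac{\Delta+Tv^*}{\Tc} \leq \eta v^* - 2r, \qquad \gamma(r) \geq \omega' r.
\label{eq:choice}
\end{equation}
If ${\Delta=0}$, the first inequality holds for all $v^*$ and the second for small $v^*$.
If ${\Delta>0}$, we take ${v^*=\min\{\bv,2\Delta/(\sigma\Tc)\}}$.
For ${v^*=\bv}$, the first inequality follows from~\eqref{eq:sigma}.
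Otherwise it follows from ${\Delta/\Tc=\sigma v^*/2}$ and ${T/\Tc \leq \eta-\sigma}$.
The second is trivial if ${\gamma \equiv \infty}$, and otherwise follows from~\eqref{eq:gammalow} because ${r \leq \Delta/(2\Tc) \leq \Delta/T}$.

Let ${\theta=2\pi/(\sigma\omega')}$, and let the leader make a single dip:
\begin{equation*}
    \tv_0(t) = -(v^*-r)\sin^2 \Big( \frac{\pi t}{2\theta} \Big), \quad t \in [0,2\theta],
\end{equation*}
with ${\tv_0=0}$ afterwards.
This is admissible, since ${v_0 \in [r,v^*]}$ and ${|a_0| \leq \pi v^*/(2\theta)=\omega' r \leq \gamma(v_0)}$.
Moreover:
\begin{equation}
    v_0(\theta)=r, \qquad \|\tv_0\|_2^2 \leq \tfrac{3}{4} (v^*)^2 \theta.
\label{eq:energy}
\end{equation}

{\em Step 2: the feedback terms.}
For ${\tau \in (0,T]}$, define:
\begin{equation*}
    I = \max_{0 \leq i \leq n} \int_0^\tau |\tv_i| \, {\rm d}t, \qquad
    f_i = \kd{i} - C_i a_{i-1}.
\end{equation*}
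On $[0,\tau]$ we have ${|\tD_i| \leq 2I}$ for ${i \leq n}$.
We also have ${|\tD_1+\dots+\tD_n| \leq 2I}$, because this sum is the integral of ${\tv_0-\tv_n}$.
Since ${V(D_i(0))=W(v^*)=v^*}$, the Lipschitz bounds of $V$ and $W$ give:
\begin{equation*}
    |f_i| \leq A_i |\tD_i|/T + (A_i+B_i)|\tv_i| + B_i |\tv_{i-1}|.
\end{equation*}
Using ${\tau \leq T}$, we get:
\begin{equation}
    \int_0^\tau |f_i| \, {\rm d}t \leq 3(A_i+B_i) I, \quad 1 \leq i \leq n.
\label{eq:fbound}
\end{equation}

{\em Step 3: the lost speed.}
We claim that if ${2\theta \leq \tau}$, then:
\begin{equation}
    \tv_n(t) \leq -r + K I, \quad \forall t \in [2\theta,\tau].
\label{eq:deficit}
\end{equation}

In case (i), let ${Z_i=\tv_i-c_i\tv_0}$ and ${F=|f_1|+\dots+|f_n|}$.
Then ${Z_0 \equiv 0}$, ${Z_i(0)=0}$ and ${\dot{Z}_i \leq f_i+C_i\dot{Z}_{i-1}}$.
By induction, ${\dot{Z}_i \leq |f_1|+\dots+|f_i| \leq F}$ for ${i \leq n}$.
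At time $\theta$ we have ${v_n-v_{n-1}=Z_n-Z_{n-1}+\eta(v^*-r)}$.
On the other hand, ${h_n(\theta) \geq 0}$ and~\eqref{eq:choice} give ${v_n-v_{n-1} \leq \eta v^*-2r+2I/T}$.
Hence, whenever ${\theta \leq \tau}$:
\begin{equation}
    Z_n(\theta) \leq Z_{n-1}(\theta) - r + 2I/T.
\label{eq:Zjump}
\end{equation}
For ${t \in [\theta,\tau]}$, we bound $Z_{n-1}(\theta)$ by the integral of $F$ over $[0,\theta]$, and ${Z_n(t)-Z_n(\theta)}$ by its integral over $[\theta,t]$.
With~\eqref{eq:fbound}, this gives ${Z_n(t) \leq -r+KI}$.
Since ${Z_n=\tv_n}$ for ${t \geq 2\theta}$,~\eqref{eq:deficit} follows.

In case (ii), we add the inequalities ${h_i(\theta) \geq 0}$ over ${i=1,\ldots,n}$.
With~\eqref{eq:choice} and ${n\eta=1}$, this yields:
\begin{equation*}
    v_n(\theta) - r \leq v^* - 2nr + 2I/T.
\end{equation*}
Thus ${\tv_n(\theta) \leq -r+2I/T}$.
Then ${\dot{v}_n \leq |f_n|}$ and~\eqref{eq:fbound} give~\eqref{eq:deficit}.

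{\em Step 4: amplification.}
Take ${\tau=2/K \leq T}$, and suppose first that ${K\theta \leq 1/2}$.
Then ${2\theta \leq \tau/2}$.
Integrating~\eqref{eq:deficit} over $[\tau/2,\tau]$ gives ${I \geq (r-KI)/K}$, that is, ${I \geq r/(2K)}$.
The Cauchy--Schwarz inequality and~\eqref{eq:energy} lead to:
\begin{equation*}
    \frac{r^2}{4K^2} \leq I^2 \leq \tau \Gamma^2 \|\tv_0\|_2^2
    \leq \frac{3\Gamma^2 (v^*)^2 \theta}{2K}.
\end{equation*}
Therefore ${K\Gamma^2 \geq \sigma^2/(96\theta)}$.
This also holds if ${K\theta>1/2}$, since ${\Gamma \geq 1}$.
Substituting $\theta$ and using ${192\pi<604}$ proves~\eqref{eq:tradeoff}.

{\em Step 5: nominal vehicles.}
Here ${\dot{Z}_i=f_i+C_i\dot{Z}_{i-1}}$, so ${|\dot{Z}_i| \leq F}$.
Suppose that ${K\theta \leq 1/2}$, and take ${\tau=\theta \leq T}$.
By~\eqref{eq:fbound}, ${|Z_i| \leq (K-2/T)I}$ on $[0,\theta]$.
Let $M$ be the maximum of $|\tv_i(t)|$ over ${0 \leq i \leq n}$ and ${t \in [0,\theta]}$.
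Then ${I \leq \theta M}$ and ${M \leq v^*+K\theta M}$, so ${M \leq 2v^*}$.
Now~\eqref{eq:Zjump} gives ${r \leq 2KI \leq 4K\theta v^*}$, that is, ${K\theta \geq \sigma/16}$.
This also holds if ${K\theta>1/2}$.
Substituting $\theta$ and using ${32\pi<101}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
We write ${\kappa=1/T}$ and ${\bk=1/\Tc}$.

{\em Part (a).}
With ${\lambda=A/\rho}$, the denominator in~\eqref{eq:link} is ${P=(s+\bk)(s+\lambda)}$, and:
\begin{equation*}
    G_n = \frac{1}{s+\lambda} + \frac{A-\bk}{P}, \quad
    H_n = \frac{B}{s+\lambda} + \frac{\bk(A-\bk)}{P}.
\end{equation*}
Both are positive, so Proposition~\ref{prop:positive} gives ${\Gamma=1}$, ${D_n \geq \Dsf}$, and the validity of the linear description.
The first input can be written as:
\begin{equation*}
    u_1=\lambda h_1+\bk(v_0-v_1)-A(v_0+\Delta/T).
\end{equation*}
Hence, by~\eqref{eq:gammaup} and ${A \geq \omega}$:
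\begin{equation*}
    \dot{h}_1 = -\lambda h_1 + a_0 + A(v_0+\Delta/T) \geq -\lambda h_1.
\end{equation*}
Since ${h_1(0) \geq 0}$, we get ${h_1 \geq 0}$.
The vehicles are identical and ${H_1(0)=1}$, so ${h_n=H_1^{n-1}h_1 \geq 0}$ for all $n$.

{\em Part (b).}
Let ${\delta=\Delta/\Tc}$ and take:
\begin{equation}
    \alpha \geq A + \kappa + 2 \big( 2A\bv/\rho+\gamma(\bv) \big)/\delta.
\label{eq:alpha}
\end{equation}
The closed loop is globally Lipschitz in the state, so its solution exists for all ${t \geq 0}$.
With ${Y=D_1-\Dst}$ and ${z=\kappa Y-v_1}$, we have ${z(0)=0}$ and:
\begin{equation}
    \dot{z} = -Az + (\kd{1}-u_1), \qquad
    \dot{Y} = -\kappa Y + v_0 + z.
\label{eq:zY}
\end{equation}
Thus ${z \geq 0}$ and ${Y \geq 0}$.
The filter ensures ${\dot{h}_1 \geq -\alpha h_1}$, so the chain is safe.

To bound $z$, note that ${z=h_1-\delta/2+\varphi}$, where:
\begin{equation*}
    \varphi = (\kappa-\bk)Y - v_0 - \delta/2 = (\kappa-\bk)\tD_1 - \tv_0 - q,
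\end{equation*}
and ${q=\rho v^*+\delta/2}$.
Consider an interval $[0,t_1]$ on which ${Y \leq 2\Tc\bv}$.
There we have ${z \leq h_1+2\bv/\rho}$ and ${v_0-v_1 \leq h_1}$.
At almost every time when ${u_1<\kd{1}}$, we obtain:
\begin{align*}
    \alpha h_1 & < Az + (\kappa-\bk)(v_0-v_1) - a_0 \\
    & \leq (A+\kappa)h_1 + 2A\bv/\rho + \gamma(\bv).
\end{align*}
By~\eqref{eq:alpha}, this implies ${h_1<\delta/2}$, that is, ${z<\varphi}$.
Hence ${\dot{z}=-Az}$ wherever ${z>\varphi}$.
Writing ${x_+=\max\{x,0\}}$ and going back to the last time when ${z \leq \varphi_+}$, we get:
\begin{equation}
    z(t) \leq \max_{0 \leq t' \leq t} {\rm e}^{-A(t-t')} \varphi_+(t'), \quad \forall t \in [0,t_1].
\label{eq:peak}
\end{equation}
In particular, ${z \leq 2\bv/\rho-2\bv}$ on this interval.
If $Y$ reached ${2\Tc\bv>Y(0)}$ for the first time at $t_1$, then~\eqref{eq:zY} would give ${\dot{Y}(t_1) \leq -\bv}$, a contradiction.
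So~\eqref{eq:peak} holds for all ${t \geq 0}$.

Next, define:
\begin{equation*}
    g=(-\tv_0-q)_+, \qquad
    Q(t)=\max_{0 \leq t' \leq t} {\rm e}^{-A(t-t')} g(t').
\end{equation*}
By~\eqref{eq:zY}, $\tD_1$ is the response of ${1/(s+\kappa)}$ to ${\tv_0+z}$.
Since ${A \geq \kappa}$,~\eqref{eq:peak} yields:
\begin{equation*}
    z(t) \leq (\kappa-\bk) \int_0^t {\rm e}^{-\kappa(t-t')} \big( |\tv_0|+z \big) {\rm d}t' + Q(t).
\end{equation*}
The convolution has $L_2$ gain ${1-\rho}$.
Taking norms on finite intervals and letting their length grow, we find:
\begin{equation}
    \|\tv_1\|_2 \leq \|\tv_0\|_2 + \|z\|_2 \leq \big( \|\tv_0\|_2+\|Q\|_2 \big)/\rho.
\label{eq:smallgain}
\end{equation}
The first inequality holds because ${\tv_1=\frac{\kappa}{s+\kappa}\tv_0-\frac{s}{s+\kappa}z}$, where both transfer functions have $L_2$ gain one.

It remains to bound $Q$.
We have ${g(0)=0}$.
Where ${g>0}$, we have ${v_0<v^*}$ and ${\dot{g}=-a_0 \leq \gamma(v^*)}$.
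Integrating the derivative of ${{\rm e}^{2At}g^2}$ therefore gives:
\begin{equation*}
    Q(t)^2 \leq \int_0^t {\rm e}^{-2A(t-t')} \big( 2Ag^2+2\gamma(v^*)g \big) {\rm d}t'.
\end{equation*}
Thus ${\|Q\|_2^2 \leq \|g\|_2^2+\gamma(v^*)\|g\|_1/A}$.
Finally, ${g \leq |\tv_0|}$ and ${g \leq \tv_0^2/(4q)}$, while~\eqref{eq:gammaup} gives ${\gamma(v^*) \leq 2\omega q/\rho}$.
Hence:
\begin{equation*}
    \|Q\|_2^2 \leq \Big( 1+\frac{\omega}{2\rho A} \Big) \|\tv_0\|_2^2,
\end{equation*}
and~\eqref{eq:smallgain} implies~\eqref{eq:Gammaup}.
\end{proof}

\end{document}
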